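# When do two Fields of Experts have the same partition function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood learning of a Field of Experts (FOE) is hard because of the partition function. Weiss and Freeman proposed to avoid it by searching over a set of filters on which it is constant. For Gaussian scale mixture (GSM) potentials, however, their sets keep only a pair of bounds constant, and these bounds are a fixed number of nats per pixel apart. This leaves open which features of the filters the true partition function depends on.

We show that, to any given accuracy per pixel, it depends only on the Gaussian partition function and on a bounded number of *peaks*: the large Fourier coefficients of low degree products of the normalized cross-spectra of the filters. The number of peaks is independent of the sizes of the image and of the filters, and no convexity or weak coupling is assumed. We obtain (1) an exact characterization of the filter sets whose partition functions agree asymptotically, and keep agreeing when shifted combinations of the filters are added, and (2) a deterministic algorithm that computes the log partition function of an $n$ pixel model to any fixed accuracy per pixel in $O(n\log n)$ operations. For potentials that are not GSMs, the peaks no longer suffice and the computation can be NP-hard.

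## 1. Introduction

Priors for low-level vision are often built from the outputs of linear filters. In the models of Zhu and Mumford [24] and Roth and Black [19], an image $x$ has probability

$$\Pr(x;w)=\frac1{Z(w)}\prod_{y}\prod_{k=1}^K\Psi_k\big((w_k*x)(y)\big),\tag{1}$$

where $y$ runs over pixels. The product is easy to evaluate. Comparing two sets of filters also requires the partition function $Z(w)$, which is an integral over all images.

Weiss and Freeman [23] pointed out that $Z$ can be ignored during learning if the filters stay in a set on which it is constant. With identical Gaussian potentials it suffices to fix the summed power spectrum of the filters. With GSM potentials they bounded $\ln Z$ on both sides by its Gaussian value plus constants. Their basis rotation algorithm mixes the filters by an orthogonal matrix, which preserves both bounds.

It does not preserve $Z$. Let $\Psi(u)=e^{-|u|}$ and let $\delta_0$ be the identity filter. The pair $(\delta_0,0)$ has $Z=2^n$, while its rotation $(\delta_0,\delta_0)/\sqrt2$ has $Z=2^{n/2}$. What else, besides the power spectrum, has to be held fixed?

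Existing methods do not say. Gaussian variational bounds [21] cannot be made arbitrarily tight, and the Gibbs sampler used in practice [20] is not known to give $Z$ efficiently. Indeed, derivative filters with a two component GSM can already have coexisting phases [2]. Approximations with guaranteed accuracy cover log-concave densities [14], interactions that are weak and spread out [1], or short range models at low temperature [12]. A learned FOE need be none of these. One can cut the image into blocks and sum over each block exactly, but the cost is exponential in the area of the filters.

In this paper we identify the missing statistics, prove that they are sufficient, and prove a converse. The same analysis gives an algorithm whose cost does not depend on the filter size. As far as we know, neither the question nor these results have appeared before.

The proof borrows from several sources. The hidden scales of a GSM model are known to be positively associated [3, 22]. We combine this with the encoding of Graham and Grimmett [10] and Friedgut's junta argument [8]. We then expand a determinant into sums indexed by graphs, as in random matrix theory [16]. The closest work on such sums is by Gorini et al. [9], who prove universality of iterative algorithms on deterministic matrices with small entries. Our matrices have both large and small entries, and we need their effect on a Gibbs distribution. The idea of keeping only large Fourier coefficients is familiar from arithmetic regularity [11].

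## 2. Analysis

Images and filters are arbitrary real functions on $G=\mathbb Z_N^2$, with $n=N^2$ and periodic convolution. An *expert* is a pair $a=(y,k)$, and there are $M=nK$ experts. A GSM potential has the form

$$\Psi_k(u)=\mathbb E_{s\sim p_k}\,e^{-su^2/2},\qquad \mathbb E_{s\sim p_k}\,s^{-1/2}<\infty,$$

where $s>0$ is a random *precision*. This includes finite mixtures, the Laplace potential and integrable Student T potentials.

Let $W_k(\omega)$ be the Fourier transform of $w_k$. Frequencies at which all filters vanish are left out of the integral defining $Z$. Write $Z_{GFOE}$ for the partition function when every potential is $e^{-u^2/2}$. Summing over the remaining frequencies,

$$\ln Z_{GFOE}=\frac12\sum_\omega\ln\frac{2\pi}{\sum_k|W_k(\omega)|^2}.$$

The quantity to be understood is therefore

$$f(w)=\frac1n\big(\ln Z(w)-\ln Z_{GFOE}(w)\big).$$

Define the *normalized cross-spectrum*

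$$P_{kl}(\omega)=\frac{W_k(\omega)\overline{W_l(\omega)}}{\sum_j|W_j(\omega)|^2},$$

with $P(\omega)=0$ where all filters vanish. For a monomial $q$ in the $K^2$ entries of $P$ and an offset $d\in G$, let

$$\rho_q(d)=\frac1n\sum_\omega q(P(\omega))\,e^{i\omega\cdot d}.$$

These functions are real. Parseval's identity and the convolution theorem give

$$\sum_d\rho_q(d)^2\le1,\qquad \rho_q*\rho_{q'}=\rho_{qq'}.\tag{2}$$

We write $\rho_{kl}$ when $q=P_{kl}$. The orthogonal projection of $\mathbb R^M$ onto the space of possible filter outputs is $\Pi_{(y,k),(z,l)}=\rho_{kl}(y-z)$. Write $\Pi=VV^T$, where $V$ has at most $n$ orthonormal columns.

**Observation 1:** Let $p$ be the product distribution that gives expert $(y,k)$ a precision drawn from $p_k$. With $S=\operatorname{diag}(s)$,

$$nf(w)=\ln\mathbb E_p\,e^{-L(s)/2},\qquad L(s)=\ln\det(V^TSV).$$

*Proof:* Change variables from the image to the coordinates of its output vector in the basis $V$. The Jacobian cancels in $Z/Z_{GFOE}$, and for fixed $s$ the integral is Gaussian. ∎

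**Observation 2:** For every $\eta>0$, the potentials can be replaced by finite mixtures so that $f$ changes by at most $\eta$, for all $N$ and $w$.

*Proof:* As a function of one precision $s$, the determinant is either constant or proportional to $s+\tau$ for some $\tau\ge0$. For an integer $j$, obtain $s'$ by clipping $s$ to $[1/j,j]$ and rounding up to a multiple of $1/j$. Then

$$\sup_{\tau\ge0}\left|\sqrt{\frac{1+\tau}{s+\tau}}-\sqrt{\frac{1+\tau}{s'+\tau}}\right|$$

tends to zero as $j\to\infty$ and is at most $2\max(1,s^{-1/2})$. So its expectation tends to zero. Also, $\mathbb E\sqrt{(1+\tau)/(s+\tau)}\ge\mathbb E\min(1,s^{-1/2})>0$. Hence, for large $j$, rounding one expert changes $\ln Z$ by at most $\eta/K$, whatever the distributions of the others. Round the $M$ experts in turn. ∎

Dividing all precisions by $\lambda$ adds $\frac12\ln\lambda\sum_k\rho_{kk}(0)$ to $f$. In proving Theorems 1 and 3 below we may therefore assume finite mixtures with precisions in $[1/\kappa,1]$. The letter $C$ denotes constants that depend only on $K$ and these mixtures.

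**Observation 3:** We have $|L(s)-L(s')|\le\kappa\sum_a|s_a-s'_a|$. Moreover, for $0\le h\le1$ the distribution

$$\mu_h(s)\propto p(s)\exp\Big(h\sum_as_a-\tfrac12L(s)\Big)$$

has the following properties.

- Increasing functions have nonnegative covariance.
- Conditional distributions increase stochastically with the values conditioned on.
- Given any other precisions, each possible value of $s_a$ has probability at least $1/C$.

*Proof:* Let $R=V(V^TSV)^{-1}V^T$. Then $\partial_aL=R_{aa}\in[0,\kappa]$, which gives the Lipschitz bound and the last property. Also $\partial_a\partial_bL=-R_{ab}^2\le0$, so $\mu_h$ is log-supermodular, as in [3, 22]. The first two properties are then the FKG and Holley inequalities [7, 13]. ∎

### 2.1. Peaks

For two sets of $K$ filters $w,w'$, define

$$\Delta_m(w,w')=\max_{1\le\deg q\le m}\ \max_{d\in G}\ |\rho_q(d)-\rho'_q(d)|.$$

**Theorem 1:** Fix $K$ and GSM potentials $\Psi_1,\dots,\Psi_K$. For every $\epsilon>0$ there are $m$ and $\delta>0$ such that, for every image size and all filters,

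$$\Delta_m(w,w')\le\delta\quad\Longrightarrow\quad|f(w)-f(w')|\le\epsilon .$$

For finite mixtures one can take $m=O(\log(1/\epsilon))$ and $\delta=\exp(-\exp(O(\epsilon^{-2})))$ as $\epsilon\to0$.

Call $(q,d)$ a *peak* if $|\rho_q(d)|\ge\delta$. By equation 2, each monomial has at most $\delta^{-2}$ peaks. The other entries may carry almost all the energy of $\rho_q$, so the theorem applies to filters that are far apart in the least squares sense. The following is a simple case.

**Corollary 1:** Let $K=2$, fix a nowhere vanishing $W_1$, and put $W_2=e^{i\phi}W_1$ with $\phi$ odd. Consider all $\phi$ such that

$$\Big|\frac1n\sum_\omega e^{ij\phi(\omega)}e^{i\omega\cdot d}\Big|\le\delta\qquad\text{for }1\le j\le m,\ d\in G.$$

On this set, $\frac1n\ln Z$ varies by at most $\epsilon$.

*Proof:* The power spectrum is fixed, and a monomial of degree $r$ equals $2^{-r}e^{ij\phi}$ for some $|j|\le r$. ∎

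For large $n$, random phases lie in this set with high probability, by Hoeffding's inequality. The corollary holds for every member, including phases fitted to training images.

We prove Theorem 1 using two lemmas. The first replaces the precisions by a simple random field. The second shows that such a field is sensitive only to peaks.

### 2.2. Dead leaves fields of precisions

We use the dead leaves construction [15]. Let $B\subseteq G$ be nonempty, and let $\nu$ be a distribution on the precisions of the experts whose pixels lie in $B$. At every $c\in G$ place a leaf $c+B$ with an independent uniform depth and an independent pattern drawn from $\nu$. Each pixel takes its $K$ precisions from the topmost leaf that covers it.

This field is stationary. Two sets of pixels have independent precisions if no difference between them lies in $B-B$. Writing $\mathbb E_{B,\nu}$ for expectation over the field and $p_B$ for the marginal of $p$, define

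$$\Phi_w(B,\nu)=-\frac{KL(\nu\|p_B)}{|B|}-\frac1{2n}\mathbb E_{B,\nu}L.$$

**Dead Leaves Lemma:** We always have $\Phi_w(B,\nu)\le f(w)$. For $0<\eta\le1/2$, every $w$ has a pair $(B,\nu)$ with

$$|B|\le\ell:=\exp\exp(C/\eta^2),\qquad \Phi_w(B,\nu)\ge f(w)-C\eta.$$

*Proof of Lemma:* We use the variational formula

$$nf(w)=\max_\mu\Big\{-KL(\mu\|p)-\tfrac12\mathbb E_\mu L\Big\}\tag{3}$$

and Shearer's inequality [4] in the following form. If a random set $Q$ contains each coordinate with probability $\beta$, and $p$ is a product distribution, then $\mathbb E\,KL(\mu_Q\|p_Q)\le\beta\,KL(\mu\|p)$.

Given the depths, the dead leaves field is a product over leaves of the marginals of $\nu$ on their visible parts. Each pixel of a leaf is visible with probability $1/|B|$. By convexity and Shearer's inequality, the divergence of the field from $p$ is at most $n\,KL(\nu\|p_B)/|B|$. Equation 3 now gives $\Phi_w\le f$. The other direction takes four steps.

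*Step 1: summable covariances.* Let $F(h)=\ln\mathbb E_p\exp(h\sum_as_a-L/2)$. Since $0\le F'\le M$, some $h\in[0,\eta]$ has $F''(h)\le M/\eta$. Put $\mu=\mu_h$. Then

$$-KL(\mu\|p)-\tfrac12\mathbb E_\mu L=F(h)-hF'(h)\ge nf(w)-\eta M.\tag{4}$$

The number $F''(h)$ is the sum of all covariances of the precisions. These are nonnegative and translation invariant, so

$$\sum_b\operatorname{Cov}_\mu(s_a,s_b)\le K/\eta\qquad\text{for every }a.\tag{5}$$

*Step 2: each precision depends on few variables.* Following [10], order the experts and sample $\mu$ from independent uniform variables $U_b\in[0,1]$. We take $s_b$ to be the $U_b$-quantile of its distribution given the earlier precisions $s_{<b}$, with $U_b=0$ and $U_b=1$ giving the smallest and largest values. By Observation 3, each $s_a(U)$ is nondecreasing in every variable. We claim that

$$I_{ab}:=\mathbb E\big[s_a|_{U_b=1}-s_a|_{U_b=0}\big]\le C\operatorname{Cov}_\mu(s_a,s_b).\tag{6}$$

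This is trivial if $s_b$ has only one value. Otherwise fix $s_{<b}$ and let $\varphi(t)=\mathbb E[s_a\mid s_{<b},s_b=t]$. This function is nondecreasing, and both extreme values of $s_b$ have probability at least $1/C$. Therefore

$$\varphi(\max)-\varphi(\min)\le C\operatorname{Cov}(s_a,s_b\mid s_{<b}).$$

The left side averages to $I_{ab}$. The conditional covariance averages to at most $\operatorname{Cov}(s_a,s_b)$, because $\mathbb E[s_a|s_{<b}]$ and $\mathbb E[s_b|s_{<b}]$ are increasing and so have nonnegative covariance. This proves equation 6.

Now fix $a$ and apply Friedgut's argument [8] to the binary digits of $U$. For a digit $e$, let $\partial_e\in[0,1]$ be half the change in $s_a$ when $e$ goes from 0 to 1. Any nondecreasing $g$ satisfies

$$\int_0^{1-t}\big(g(u+t)-g(u)\big)\,du\le t\,\big(g(1)-g(0)\big).$$

So the $j$th digit of $U_b$ has $\mathbb E\partial_e\le2^{-j}I_{ab}$. Equations 5 and 6 give $\sum_e\mathbb E\partial_e\le C/\eta$.

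Let $t=\lceil\eta^{-2}\rceil$ and $\theta=9^{-t}\eta^4$. Call $b$ *near* $a$ if $\operatorname{Cov}(s_a,s_b)\ge\theta$, and *far* otherwise. Digits of far variables have $\mathbb E\partial_e\le C\theta$.

The quantity $\mathbb E\operatorname{Var}(s_a\mid U_{\rm near})$ is the sum of the squared Walsh coefficients of $s_a$ that involve a far digit. Those of degree above $t$ contribute at most $\sum_e\mathbb E\partial_e^2/t$. For the rest we apply hypercontractivity [18] to each $\partial_e$. It states that the squared coefficients of degree at most $t$ of a function $g$ sum to at most $3^t\|g\|_{4/3}^2$. Since $0\le\partial_e\le1$, we obtain

$$\mathbb E\operatorname{Var}(s_a\mid U_{\rm near})\le\frac1t\sum_e\mathbb E\partial_e+3^t\sum_{e\ \rm far}(\mathbb E\partial_e)^{3/2}\le\frac C\eta\Big(\frac1t+3^t\sqrt\theta\Big)\le C\eta.\tag{7}$$

*Step 3: the shape of the leaf.* Let $D$ consist of $0$ and all pixel offsets between near experts. It is symmetric, and equation 5 gives $|D|\le\exp(C/\eta^2)$. Since $G$ is abelian, the $j$-fold sum $jD$ has at most $(j+1)^{|D|}$ elements. Its size therefore cannot grow by a factor $1+\eta$ at every second step for long: some $j\le C(|D|/\eta)^2$ satisfies

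$$|(j+2)D|\le(1+\eta)|jD|.$$

Take $B=(j+1)D$, so that $|B|\le\ell$. The leaves that meet $y+D$ have centers in $y+(j+2)D$, and those with centers in $y+jD$ cover it. Hence, with probability at least $1-\eta$, all of $y+D$ shows the same leaf.

*Step 4: coupling.* Let $\nu=\mu_B$, and draw the depths independently of $U$. The visible parts of the leaves partition $G$. For each part $Q$, let $U^Q$ agree with $U$ on the experts in $Q$ and be freshly sampled elsewhere. Put $s'_a=s_a(U^Q)$ for experts $a$ in $Q$.

Given the depths, the vectors $s'_Q$ are independent with distributions $\mu_Q$. Since $\mu$ is stationary, $s'$ is exactly the dead leaves field of $(B,\nu)$.

If $a=(y,k)$ and $y+D\subseteq Q$, then $U$ and $U^Q$ share all variables near $a$. For such depths, equation 7 gives $\mathbb E(s_a-s'_a)^2\le C\eta$. Distinct values of $s_a$ differ by at least $1/C$, so Step 3 gives $\mathbb E|s_a-s'_a|\le C\eta$ overall. By Observation 3,

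$$|\mathbb E_{B,\nu}L-\mathbb E_\mu L|\le C\eta n.$$

Finally, Shearer's inequality for a random translate of $B$ gives $KL(\nu\|p_B)/|B|\le KL(\mu\|p)/n$. Substituting both estimates into equation 4 proves the lemma. ∎

### 2.3. Dead leaves fields see only peaks

**Peak Lemma:** Fix $m\ge1$ and $(B,\nu)$. There is a function $\mathcal L_{B,\nu}$, defined on families $(\rho_q)_{1\le\deg q\le m}$ of real functions on $G$ and independent of the filters, with two properties.

1. If $\rho$ is the family of a filter set, then
$$\Big|\tfrac1n\mathbb E_{B,\nu}L-\mathcal L_{B,\nu}(\rho)\Big|\le\kappa(1-1/\kappa)^m.$$
2. For any families $\rho,\rho'$ whose members have Euclidean norm at most 1,
$$|\mathcal L_{B,\nu}(\rho)-\mathcal L_{B,\nu}(\rho')|\le(2K|B|)^{Cm^2}\max_{q,d}|\rho_q(d)-\rho'_q(d)|.$$

*Proof of Lemma:* Let $t_a=1-s_a$ and $T=\operatorname{diag}(t)$. The eigenvalues of $V^TTV$ lie in $[0,1-1/\kappa]$. So

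$$L=-\sum_{r\ge1}\frac1r\operatorname{tr}(T\Pi)^r,$$

and the terms with $r>m$ contribute at most $n\kappa(1-1/\kappa)^m$ in absolute value. We rewrite the expectations of the other terms exactly.

*Step 1: graph sums.* Writing $a_j=(y_j,k_j)$ with indices modulo $r$,

$$\frac1n\mathbb E\operatorname{tr}(T\Pi)^r=\frac1n\sum_{a_1,\dots,a_r}\mathbb E[t_{a_1}\cdots t_{a_r}]\prod_{j=1}^r\rho_{k_jk_{j+1}}(y_j-y_{j+1}).$$

Expand the moment as a sum, over partitions of $\{1,\dots,r\}$, of products of joint cumulants. A cumulant vanishes if its variables split into two independent groups. In a nonzero term we can therefore write $y_j=z_{v(j)}+o_j$, where $v(j)$ is the block containing $j$, $z_v$ is the first pixel of block $v$, and $o_j\in r(B-B)$.

By stationarity the cumulants do not depend on the $z_v$. Fixing the partition, the $k_j$ and the $o_j$ leaves a coefficient times a *graph sum*

$$[\Gamma]=\frac1n\sum_{(z_v)}\ \prod_{e:\,u\to v}\varphi_e(z_u-z_v).\tag{8}$$

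The vertices of the directed multigraph $\Gamma$ are the blocks. Its $j$th edge goes from $v(j)$ to $v(j+1)$ and carries a translate of $\rho_{k_jk_{j+1}}$. There are at most $(rK)^r|B|^{2r^2}$ such terms, and each coefficient is at most $r^{2r}$ in absolute value.

The edges form a closed walk through all vertices. Thus $\Gamma$ is connected, and every cut is crossed equally often in both directions.

*Step 2: removing small cuts.* Suppose a vertex set $X$ has exactly one outgoing edge $e:u\to v$ and one incoming edge $e':v'\to u'$. Adding the same $c\in G$ to all variables outside $X$ does not change the sum, and affects only these two factors. Averaging over $c$ replaces their product by

$$\frac1n(\varphi_e*\varphi_{e'})(z_u-z_v+z_{v'}-z_{u'}).$$

So $[\Gamma]$ depends on the two functions only through their convolution. We may replace them by $\varphi_e*\varphi_{e'}$ and $\delta_0$, which amounts to contracting $e'$.

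Repeat this, following any fixed rule, until no such cut remains. The graph is still connected and balanced, so every cut now has at least four edges. By equation 2, every edge carries a translate of some $\rho_q$ with $\deg q\le r$. The reduction never refers to the values of the filters.

Define $\mathcal L_{B,\nu}$ by substituting these reduced graph sums into the first $m$ terms of the series. This gives property 1.

*Step 3: two spanning trees.* By the theorem of Tutte and Nash-Williams [5], a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $j$ parts is crossed by at least $2(j-1)$ edges. In a reduced graph, a partition with $j\ge2$ is crossed by at least $2j$ edges. So for any edge $e_0$ there are two such trees that avoid $e_0$. For a single vertex, both trees are empty.

For a spanning tree $\mathcal T$, summing out leaves one at a time gives

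$$\frac1n\sum_{(z_v)}\prod_{e\in\mathcal T}\varphi_e(z_u-z_v)^2=\prod_{e\in\mathcal T}\|\varphi_e\|_2^2.$$

Apply Cauchy–Schwarz to the two trees in equation 8, and bound all other factors by their maxima. If $\|\varphi_e\|_2\le1$ for every $e\ne e_0$, the result is

$$|[\Gamma]|\le\|\varphi_{e_0}\|_\infty.$$

Changing $\rho$ to $\rho'$ one edge at a time therefore changes a reduced graph sum by at most $r\max_{q,d}|\rho_q(d)-\rho'_q(d)|$. The count in Step 1 gives property 2. ∎

*Proof of Theorem 1:* Let $\eta$ be a small multiple of $\epsilon$. Choose $m$ so that $\kappa(1-1/\kappa)^m\le\eta$, and put $\delta=\eta(2K\ell)^{-Cm^2}$. Take the pair $(B,\nu)$ that the Dead Leaves Lemma provides for $w$. If $\Delta_m(w,w')\le\delta$, the two lemmas give

$$f(w')\ge\Phi_{w'}(B,\nu)\ge\Phi_w(B,\nu)-2\eta\ge f(w)-C\eta.$$

Exchanging $w$ and $w'$ completes the proof. ∎

### 2.4. A converse

Two partition functions can agree by accident, so a converse needs a more robust form of agreement. Basis rotation forms new filters from linear combinations of shifted old ones. We ask that the agreement survive the addition of such filters.

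Let $A(\theta)=\sum_tA_te^{it\theta}$ be a finite sum, where the $A_t$ are real matrices with $K$ columns. For an offset $d$, let $w^{A,d}$ be the enlarged filter set with Fourier transforms

$$\big(W(\omega),\ A(\omega\cdot d)W(\omega)\big).$$

The added filters are combinations of the $w_k$ shifted by multiples of $d$.

**Theorem 2:** Let $w_N$ and $w'_N$ be sets of $K$ filters on $\mathbb Z_N^2$. As $N\to\infty$, the following are equivalent.

(a) $\Delta_m(w_N,w'_N)\to0$ for every $m$.

(b) $f(w_N^{A,d_N})-f(w_N'^{\,A,d_N})\to0$ for every $A$, every sequence $d_N$, and every fixed choice of GSM potentials.

(c) Statement (b) holds for every fixed choice of Gaussian potentials.

*Proof:* Write $\theta=\omega\cdot d_N$ and $g=\operatorname{tr}(APA^*)\ge0$. The normalized cross-spectrum of the enlarged set is

$$\frac1{1+g}\begin{pmatrix}I\\A\end{pmatrix}P\begin{pmatrix}I\\A\end{pmatrix}^{*}.$$

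Each monomial in its entries is a continuous function of $(e^{i\theta},P)$ on a compact set. It can therefore be approximated uniformly by polynomials in $e^{\pm i\theta}$ and the entries of $P$. A factor $e^{it\theta}$ only translates $\rho_q$. So (a) passes to the enlarged sets, and Theorem 1 gives (b). Clearly (b) implies (c).

Assume (c). Give the old filters precision 1 and the added filters precision $s$. Then

$$f(w^{A,d})=-\frac1{2n}\sum_\omega\ln\frac{1+sg}{1+g}.$$

This is analytic in $s$ and bounded on a disc about 0, uniformly in $N$. By Vitali's theorem, the Taylor coefficients for $w_N$ and $w'_N$ agree in the limit. Hence so do the frequency averages of every power $g^r$.

Stacking two matrices $A$ adds their functions $g$. By polarization, the averages of every polynomial in such functions also agree in the limit.

Let $u=W/\|W\|$, with $u=0$ where $W=0$. Let $z,z'$ range over the numbers $u_k$ and $e^{i\theta}u_k$. Each of $|z|^2$, $|z'|^2$ and $|z+z'|^2$ is a function $g$, so $\operatorname{Re}(z\bar z')$ is a linear combination of them.

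Now $e^{i\theta}q(P)$ is a product of factors $z\bar z'$. Every term of its real part contains an even number of imaginary parts, and these can be removed in pairs using

$$\operatorname{Im}(z_1\bar z_2)\operatorname{Im}(z_3\bar z_4)=\operatorname{Re}(z_1\bar z_3)\operatorname{Re}(z_2\bar z_4)-\operatorname{Re}(z_1\bar z_4)\operatorname{Re}(z_2\bar z_3).$$

Thus $\rho_q(d_N)$ is the frequency average of a polynomial in functions $g$, and $\rho_q(d_N)-\rho'_q(d_N)\to0$. The sequence $d_N$ was arbitrary, which proves (a). ∎

### 2.5. Summary: when do the partition functions agree?

To hold a GSM partition function fixed, it suffices to hold the power spectrum and the peaks fixed, without creating new peaks. If the agreement must survive the addition of shifted combinations of filters, the peaks are also necessary. Theorem 2 also sharpens the link with Gaussian models found in [23]. One Gaussian partition function determines the GSM value up to a constant per pixel, while the whole family in (c) determines it in the limit.

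## 3. Peak Algorithm

**Theorem 3:** Fix $K$, GSM potentials and $\epsilon>0$. Given any $K$ filters on $n$ pixels, a deterministic algorithm computes $\frac1n\ln Z$ to within $\epsilon$ in $O(n\log n)$ arithmetic operations.

Take $\eta,\ell,m,\delta$ as in the proof of Theorem 1. The algorithm has three steps.

**Peak step:** Use the FFT to compute $\ln Z_{GFOE}$ and every $\rho_q$ with $\deg q\le m$. Set all entries of magnitude below $\delta$ to zero. Call the result $\tilde\rho$, and let $\Lambda$ be the set of surviving offsets. Its size is bounded by equation 2.

**Shape step:** Regard a leaf $B$ as an ordered list of at most $\ell$ distinct pixels. Its *type* records which integer combinations of these pixels and the elements of $\Lambda$ vanish in $G$, among those with coefficients of magnitude at most $20m^3$. Find one leaf of each type that occurs.

**Pattern step:** Over these leaves and a grid of distributions $\nu$, maximize

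$$\tilde\Phi(B,\nu)=-\frac{KL(\nu\|p_B)}{|B|}-\frac12\mathcal L_{B,\nu}(\tilde\rho).$$

Return the maximum plus $\frac1n\ln Z_{GFOE}$.

*Proof of Theorem 3:* Thresholding does not increase Euclidean norms. By the two lemmas, the maximum of $\tilde\Phi$ over all $|B|\le\ell$ and all $\nu$ is within $C\eta$ of $f(w)$.

We next check that $\tilde\Phi(B,\nu)$ depends on $B$ only through its type, when $\nu$ is indexed by position in the list. The type determines which offsets in $r(B-B)$ coincide and which leaves cover them. So it determines all the cumulants in the Peak Lemma.

In a reduced graph sum, fix one vertex at 0, which cancels the factor $1/n$. The translation on each edge is a signed sum of at most $4r^2$ elements of $B$. In a nonzero term, each $\tilde\rho_q$ is evaluated at a point of $\Lambda$. Following a spanning tree, every vertex is therefore at a signed sum of at most $r(4r^2+1)$ elements of $B\cup\Lambda$. The type determines which of these positions coincide and the value of every factor. This also shows that $\tilde\Phi$ can be evaluated in a bounded number of operations.

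There are boundedly many candidate types. Each is a bounded list of linear equations and non-equations in the unknown pixels. By inclusion–exclusion, counting its solutions reduces to counting solutions of linear systems modulo $N$ with bounded integer matrices. The Smith normal form does this in a bounded number of operations, even after some unknowns have been fixed. Trying the $n$ values of each unknown in turn therefore finds a representative in $O(n)$ operations.

Finally, $\tilde\Phi$ is an entropy term plus a polynomial in $\nu$ with bounded degree and coefficients. A grid of bounded size thus gives its maximum to within $\eta$. The FFTs dominate the running time. ∎

## 4. Examples without scale mixtures

The inverted potentials learned by Zhu and Mumford [24] favor large filter responses and are not GSMs. We now show that the GSM assumption cannot be dropped.

**Observation 4:** For each $\gamma\in\{0,1\}$ there is a fixed list of potentials $\Psi_k=e^{-E_k}$, with polynomial energies $E_k$, that has the following property. From a graph with $H$ vertices and independence number $\alpha$, one can construct in polynomial time the Fourier transforms of filters such that

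$$f(w)=\frac{\alpha}{1+2\gamma\alpha}+O(H^{-4}\ln H).$$

Here $N=10H^3$, and any two such filter sets with the same $H$ differ at only $O(H^2)$ frequencies.

*Proof:* For complex $X,Y$, let

$$\mathcal E(X,Y)=(1+\gamma)|Y-X^2|^2+\gamma|X|^4-2|X|^2.$$

Powers of linear forms span all polynomials on $\mathbb R^4$. So $\mathcal E=\sum_{k<K}E_k(\lambda_k(X,Y))$ for fixed polynomials $E_k$ and a fixed spanning set of rational linear forms $\lambda_k$.

Let $\omega_j=\frac{2\pi}N(H+j,j^2)$ for $1\le j\le H$. The frequencies $\omega_j$, the sums $\omega_j+\omega_l$ with $j\le l$, and their negatives are all distinct. Write the image as $x(y)=\sum_\omega\hat x(\omega)e^{i\omega\cdot y}$. Put $c_j=\hat x(\omega_j)$ and $b_{jl}=\hat x(\omega_j+\omega_l)$, and define

$$X(y)=\sum_jc_je^{i\omega_j\cdot y},\qquad Y(y)=\sum_{\text{non-edges }j<l}b_{jl}e^{i(\omega_j+\omega_l)\cdot y}.$$

Each $\lambda_k(X,Y)$ is the output of a real filter, to which we give energy $E_k$. A last filter passes exactly the unused frequencies and has energy $u^2/2$.

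With $v_j=|c_j|^2$ and $t=\sum_jv_j$, Parseval's identity shows that the pixel average of $\mathcal E(X,Y)$ is

$$(1+\gamma)\sum_{\text{non-edges}}|b_{jl}-2c_jc_l|^2+J(v),$$

where

$$J(v)=\sum_jv_j^2+4(1+\gamma)\sum_{\text{edges}}v_jv_l+2\gamma t^2-2t.$$

The Motzkin–Straus theorem [17] states that $\sum_jv_j^2+2\sum_{\text{edges}}v_jv_l\ge t^2/\alpha$ for $v\ge0$. Equality holds when $v$ is uniform on a maximum independent set. Minimizing over $t$ gives $\min J=-\alpha/(1+2\gamma\alpha)$.

The integrals over the $b_{jl}$ and over the unused frequencies are Gaussian. Including Jacobians,

$$\ln Z=\frac n2\ln2\pi+\ln\int_{v\ge0}e^{-nJ(v)}dv+O(H^2\ln n).$$

The logarithm of the last integral is $-n\min J+O(H\ln n)$. For the lower bound, integrate over a cube of side $n^{-2}$ at a minimizer. For the upper bound, use $nJ\ge(n-1)\min J+\sum_j(v_j^2-2v_j)$. Since $\ln Z_{GFOE}=\frac n2\ln2\pi+O(H^2)$, the claim follows. ∎

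Any two of these filter sets satisfy $\Delta_m=O(H^2/n)$ for all $m$. Yet with $\gamma=1$, complete graphs give $f\to1/3$ and empty graphs give $f\to1/2$. So Theorem 1 fails for these potentials.

With $\gamma=0$, an estimate of $f$ to within $1/3$ reveals $\alpha$ for large $H$. Approximating the log partition function to a third of a nat per pixel is therefore NP-hard. In both cases the models are normalizable, although the individual potentials need not be integrable.

The case $\gamma=1$ is better behaved, since $\mathcal E$ grows at infinity. There an accuracy of order $1/r^2$ decides whether $\alpha\ge r$. An algorithm with running time $C(\epsilon)n^{O(1)}$ would thus imply FPT = W[1] [6].

## 5. Discussion

Weiss and Freeman's strategy calls for sets of filters on which the partition function is constant. For GSM potentials we have described such sets, to any accuracy per pixel, by constraints that can be checked with FFTs. Positive association of the precisions lets us replace them by a dead leaves field with bounded leaves, even at a phase transition. The expected log determinant of that field then depends only on the peaks.

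These results concern a fixed number of filters, periodic boundaries and additive error per pixel. They do not approximate $Z$ to within a constant factor. Our constants are also far too large for the algorithm to be run as stated, and we report no experiments. The main open question is whether $\delta$ in Theorem 1 can be taken polynomial in $\epsilon$, which would make the peak constraints a plausible basis for learning.
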